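\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hel}{\mathsf{h}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ic}{\mathcal{I}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Optimal Price of Pretending Independence\\ for Convex Functions of Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Esposito and Mondelli bound probabilities under a dependent law by probabilities under the product of its marginals, times a Hellinger integral. This factor is typically exponential in the number $n$ of variables, so their bounds are void below a threshold. We show that, for convex functions of sums, the information can instead be paid in sample size, and we determine the worst-case price. Suppose that bounded scalar sums satisfy Bernstein's inequality with variance and range inflated by a factor of order $\tau$. Suppose also that the R\'enyi divergence of order $\infty$ between the law of each subfamily and the product of its marginals is at most $\kappa$ per variable. Then every centred Banach-valued sum is dominated, in the convex order, by a universal multiple of the rescaled sum over an independent sample of expected size $n/(640\,\tau(1+\kappa))$. The order $\tau(1+\kappa)$, which is logarithmic in the density bound, cannot be improved. The result covers every joint law on finite alphabets. Hellinger integrals of finite order $\alpha>1$ also suffice, if one discards an event of probability $\varepsilon$, recentres, and adds $\log(2n/\varepsilon)/(\alpha-1)$ to $\kappa$. For general functions with bounded differences, we bound the expected deviation on a random subsample in terms of $\tau$ and the Kullback--Leibler divergence, and we show that a hypercontractive Markov kernel is not enough to remove the threshold.
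\end{abstract}

\section{Introduction}

Let $X=(X_1,\dots,X_n)$ have joint law $P$ and marginals $P_i$, and let $\Pi=\bigotimes_i P_i$. If changing one argument changes $f$ by at most $1/n$, McDiarmid's inequality~\cite{mcd} gives $\Pi(|f-\Pi(f)|\ge t)\le 2e^{-2nt^2}$. Esposito and Mondelli~\cite{em} carry such bounds over to $P$ by H\"older's inequality. With $\alpha>1$, $\beta=\alpha/(\alpha-1)$ and $H_\alpha$ the Hellinger integral,
\begin{equation}\label{eq:em}
P(E)\le \Pi(E)^{1/\beta}\,H_\alpha(P\|\Pi)^{1/\alpha}\qquad\text{for every event }E.
\end{equation}
The appeal of~\eqref{eq:em} is that it transfers any inequality known for independent variables, and needs no Markov structure. Its weakness is the size of the last factor. If the R\'enyi divergence is $\kappa n$, then McDiarmid's inequality and~\eqref{eq:em} say nothing for $t<\sqrt{\kappa/2}$, however large $n$ is. The authors of~\cite{em} suggest that this threshold comes from the method. One is led to ask whether there is a transfer principle without a threshold, and what it must cost.

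In this paper, we answer both questions for convex functions of sums. This class contains norms of vector and matrix sums, suprema of empirical processes, and their moments. Let $\tau$ be the factor by which dependence inflates Bernstein's inequality for \emph{scalar} sums, and let $\kappa$ bound the R\'enyi divergence of order $\infty$ per variable, over all subfamilies. Theorem~\ref{thm:main} states that
\begin{equation}\label{eq:dom}
\E\,\Phi\Big(\sum_{i=1}^n f_i(X_i)\Big)\le \E\,\Phi\Big(\frac Lp\sum_{i=1}^n\delta_i f_i(Z_i)\Big)
\end{equation}
for all centred vector-valued $f_i$ and all continuous convex $\Phi$. Here $Z\sim\Pi$, the $\delta_i$ are independent Bernoulli variables with mean $p=1/(640\,\tau(1+\kappa))$, and $L$ is universal. Up to constants, $n$ dependent variables are therefore worth $n/(\tau(1+\kappa))$ independent ones, in every dimension and for every norm. Theorem~\ref{thm:opt} shows that the factor $\tau$ is necessary for every law, and that the product $\tau(1+\kappa)$ is necessary in the worst case.

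The main point is the dependence on $\kappa$. A density of size $e^\kappa$ per variable suggests a price of $e^\kappa$, as in rejection sampling. We show that scalar concentration reduces the price to $\kappa$. This makes the result useful on large alphabets: for uniform marginals on $q$ symbols the price is at most of order $\tau\log q$, whatever the joint law. For Markov chains, $\tau(1+\kappa)$ corresponds to the classical bound $t_{\rm rel}\log(1/\pi_{\min})$ on the mixing time. Theorem~\ref{thm:main} gives that bound a meaning for variables that have no time ordering.

The restriction on the class of functions is needed (Remark~\ref{rmk:convex}). For general functions with bounded differences, Theorem~\ref{thm:sub} shows that subsampling at rate $p$ brings the expected deviation down to order $\sqrt{p\tau D(P\|\Pi)/n}+1/\sqrt{pn}$. Proposition~\ref{prop:hyper} shows that, without subsampling, the threshold can persist even for a hypercontractive Markov chain.

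Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} defines $\kappa$ and $\tau$. Section~\ref{sec:main} contains the main results, which are applied in Section~\ref{sec:app}. Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\subsection{Related Work}\label{sec:related}

Bounded-difference and convex concentration inequalities under contraction or uniform mixing are due to Marton~\cite{marton}, Samson~\cite{samson} and Paulin~\cite{paulin}. For Markov chains, a spectral gap suffices for scalar sums~\cite{jsf} and for matrix sums~\cite{glss,nsw}. Dagan et al.~\cite{dddj} bound empirical processes of high-temperature Markov random fields by Gaussian complexities. Each of these results uses a particular structure of the law. For arbitrary laws on finite product spaces, Austin~\cite{austin} uses $D(P\|\Pi)$ to control a decomposition of $P$ into mostly concentrated pieces.

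Convex comparison with an independent sample goes back to Hoeffding's work on sampling without replacement~\cite{hoeffding}. The model for deducing such a comparison from scalar bounds is Talagrand's subgaussian comparison theorem~\cite{talagrand}. Van Handel~\cite{vh} strengthened it to the convex order, using a tensorisation argument of Liu~\cite{liu}. For Rademacher series, see the theorem of Bednorz and Lata{\l}a~\cite{bl}, its rate--distortion form by Liu and Zadik~\cite{lz}, and~\cite{rad}. Our proof uses~\cite{bl}. It also follows the known splitting of an empirical process into a chaining part and a part without cancellations~\cite{bm,talagrand}. Proposition~\ref{prop:dec} is a version of that splitting, and we claim no novelty for its idea.

The new work concerns the part without cancellations. The hypothesis on $\kappa$ is a spreadness condition. Results on selector processes~\cite{pp} compare a spread law with an independent sample that is about $e^\kappa$ times \emph{denser}, whereas we need a sparser one. We plant part of $X$ in independent noise, as in the Bayesian proof of the spread lemma~\cite{mnsz}. We then show that a sparse set of observations predicts little about the others. That step combines the pinning argument of~\cite{montanari,rt} with a conditionally independent copy, a device familiar from~\cite{zy}. Approximate independence of randomly chosen marginals, the subject of Theorem~\ref{thm:sub}, is also studied by Arnese and Lacker~\cite{al}.

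\section{Preliminaries}\label{sec:prelim}

Each $X_i$ takes values in a standard Borel space, and we assume throughout that $P\ll\Pi$. This is automatic on finite alphabets. For $A\subseteq\{1,\dots,n\}$, the laws $P_A$ and $\Pi_A$ are the marginals on $A$, and $\rho_A$ is a fixed version of $dP_A/d\Pi_A$. We write $\mu(f)=\int f\,d\mu$. Logarithms are natural, and $C$ denotes a universal constant that may change from line to line.

An \emph{array} is a list $g=(g_1,\dots,g_n)$ of bounded measurable real functions, where $g_i$ is defined on the space of $X_i$. Operations on arrays are pointwise, and we put $\nu(g)=\sum_iP_i(g_i)$.

\subsection{Hellinger integrals and R\'enyi divergences}

For $\mu\ll\mu'$, the Hellinger integral and the R\'enyi divergence are related by
\[
H_\alpha(\mu\|\mu')=\int\Big(\frac{d\mu}{d\mu'}\Big)^\alpha d\mu'=e^{(\alpha-1)D_\alpha(\mu\|\mu')} .
\]
As usual, $D$ is the Kullback--Leibler divergence, $I$ is mutual information, and $D_\infty$ is the logarithm of the essential supremum of the density. The Hellinger distance is given by $\hel^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. It satisfies $\mathrm{TV}^2\le\hel^2\le D$.

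\begin{definition}[Information per variable]
For $1<\alpha\le\infty$ and $\kappa\ge0$, let
\[
\kappa_\alpha=\max_{A\ne\emptyset}\frac{D_\alpha(P_A\|\Pi_A)}{|A|},\qquad
G_\kappa=\{x:\ \rho_A(x_A)\le e^{\kappa|A|}\text{ for all }A\}.
\]
\end{definition}

Clearly $P(G_\kappa)=1$ for $\kappa\ge\kappa_\infty$. On finite alphabets, $\rho_A(x_A)\le1/\Pi_A(x_A)$, so
\begin{equation}\label{eq:pmin}
\kappa_\infty\le\log(1/p_{\min}),
\end{equation}
where $p_{\min}$ is the smallest positive value of any $P_i(x)$.

\begin{lemma}\label{lem:trim}
If $1<\alpha<\infty$, $0<\varepsilon\le1$ and $\kappa=\kappa_\alpha+\log(2n/\varepsilon)/(\alpha-1)<\infty$, then $P(G_\kappa^c)\le\varepsilon$.
\end{lemma}
\begin{proof}
Markov's inequality for $\rho_A^{\alpha-1}$ gives $P(\rho_A>e^{\kappa|A|})\le(\varepsilon/2n)^{|A|}$. The sum over $A\neq\emptyset$ is at most $e^{\varepsilon/2}-1\le\varepsilon$.
\end{proof}

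\subsection{A strong data-processing constant}

\begin{definition}
We denote by $\tau$ the smallest number $\tau\ge1$ such that
\begin{equation}\label{eq:tau}
\sum_{i=1}^n\hel^2(Q_i,P_i)\le\tau\,D(Q\|P)
\end{equation}
for every law $Q\ll P$, where the $Q_i$ are the marginals of $Q$.
\end{definition}

One always has $\tau\le n$, and $\tau=1$ for product laws. Inequality~\eqref{eq:tau} follows from the hypercontractivity-type inequality $\sum_iD(Q_i\|P_i)\le\tau D(Q\|P)$. Up to constants, it is Bernstein's inequality for scalar sums.

\begin{lemma}\label{lem:tau}
(i) Let $V$ be jointly distributed with $X$, and let $g(V)$ be an array depending measurably on $V$, with $|g|\le1$. Then
\begin{equation}\label{eq:decouple}
\E\sum_ig_i(V,X_i)\le\E\,\nu(g(V))+\E\,\nu(g(V)^2)+2\tau I(V;X).
\end{equation}
(ii) For $b=2\tau$ and every array with $|g|\le1$,
\begin{equation}\label{eq:bern}
\log\E\exp\Big(\frac1b\sum_i\big(g_i(X_i)-P_i(g_i)\big)\Big)\le\frac{\nu(g^2)}b .
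\end{equation}
In particular, $\mathrm{Var}\sum_ig_i(X_i)\le4\tau\,\nu(g^2)$ for every array.

(iii) If~\eqref{eq:bern} holds for some $b\ge1$ and all centred arrays with $|g|\le1$, then $\tau\le4b$.
\end{lemma}
\begin{proof}
For $r\ge0$ and $|g|\le1$,
\[
g(r-1)=g(\sqrt r-1)^2+2g(\sqrt r-1)\le g^2+2(\sqrt r-1)^2.
\]
Hence $\sum_i(Q_i-P_i)(g_i)\le\nu(g^2)+2\tau D(Q\|P)$. Taking $Q=P_{X|V}$ gives (i), and the Gibbs variational principle gives~\eqref{eq:bern}. For the variance, apply~\eqref{eq:bern} to $\theta g$ and let $\theta\to0$.

For (iii), let $r_i=dQ_i/dP_i$, $w_i=(r_i-1)/(r_i+1)$ and $g_i=(w_i-P_i(w_i))/2$. Put $\Delta_i=P_i\big((r_i-1)^2/(r_i+1)\big)$, which is at least $\hel^2(Q_i,P_i)$. Then $Q_i(g_i)=\Delta_i/2$ and $P_i(g_i^2)\le\Delta_i/4$. The variational principle now gives $\sum_i\Delta_i/4\le bD(Q\|P)$.
\end{proof}

\section{Main result}\label{sec:main}

From now on, $Z\sim\Pi$, and $\delta_1,\dots,\delta_n$ are independent Bernoulli$(p)$ variables that are independent of $Z$.

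\begin{theorem}\label{thm:main}
There is a universal constant $L$ with the following property. Let $P\ll\Pi$, $0\le\kappa<\infty$ and
\begin{equation}\label{eq:p}
0<p\le\frac1{640\,\tau(1+\kappa)} .
\end{equation}
Let $f_1,\dots,f_n$ be Bochner integrable maps into a separable Banach space, with $P_i(f_i)=0$, and put $\Sigma=\sum_if_i(X_i)$. Let $\Phi$ be continuous and convex. If $\kappa\ge\kappa_\infty$, then
\[
\E\,\Phi(\Sigma)\le\E\,\Phi\Big(\frac Lp\sum_{i=1}^n\delta_if_i(Z_i)\Big).
\]
For arbitrary $\kappa$, the same holds with $\Sigma$ replaced by $\xi\Sigma-\E[\xi\Sigma]$, where $\xi=\one\{X\in G_\kappa\}$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. By Lemma~\ref{lem:trim}, the last assertion covers laws whose Hellinger integrals are finite only up to some order $\alpha>1$. The next result, proved in Appendix~\ref{app:opt}, shows that~\eqref{eq:p} has the right order.

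\begin{theorem}\label{thm:opt}
Say that $P$ is $(L,p)$-dominated, for $L\ge1$ and $0<p\le 1$, if~\eqref{eq:dom} holds for all bounded centred finite-dimensional $f_i$ and all convex $\Phi$.

(a) If $P$ is $(L,p)$-dominated, then $p\le4L^2/\tau$.

(b) For all integers $k,\ell\ge1$ there is a law with uniform marginals on $\{0,1\}^\ell$, with $\tau\le2k$ and $\kappa_\infty\le\ell$, that is $(L,p)$-dominated only if
\[
p\le\frac{CL^2\log(2L)}{k\ell}.
\]
This law even satisfies $\sum_iD(Q_i\|P_i)\le2kD(Q\|P)$ for all $Q$.
\end{theorem}

\begin{remark}[A coupling with independent variables]
On finite alphabets, take $\kappa=\kappa_\infty$, and let $f_i(x)$ be the vector $\one_x-P_i$ placed in the $i$-th block of coordinates. Strassen's theorem~\cite{strassen} turns Theorem~\ref{thm:main} into a coupling with $\E[\delta_i(\one_{Z_i}-P_i)\mid X]=\theta(\one_{X_i}-P_i)$, where $\theta=p/L$. Resample $Z_i$ whenever $\delta_i=0$. The resulting variables $Z_1',\dots,Z_n'$ are exactly independent, and
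\[
\Prob(Z'_i=\cdot\mid X)=\theta\,\one_{X_i}+(1-\theta)P_i\qquad\text{for every }i.
\]
\end{remark}

\begin{remark}[The class of functions]\label{rmk:convex}
Take the equal mixture of $n$ independent fair bits and $n/2$ independent fair bits, each written twice. Both components satisfy~\eqref{eq:bern} with $b=4$, hence so does the mixture. Thus $\tau\le16$ and $\kappa_\infty\le\log2$. The fraction of pairs with equal entries has bounded differences of order $1/n$, yet it is near $1/2$ or equal to $1$ with equal probabilities. So bounds on $\tau$ and $\kappa_\infty$ do not imply McDiarmid's inequality.
\end{remark}

For such functions, the mechanism behind Theorem~\ref{thm:main} still gives a result, and it needs only the Kullback--Leibler divergence. The proof is in Appendix~\ref{app:sub}.

\begin{theorem}\label{thm:sub}
Let $\Delta=D(P\|\Pi)<\infty$ and $0<p\le1/2$. Let $S$ contain each index independently with probability $p$, independently of $X$. Then
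\begin{equation}\label{eq:sub}
\sum_{i=1}^n\E\,\hel^2\big(P_{S\cup\{i\}},\,P_{S\setminus\{i\}}\otimes P_i\big)\le48\,p\,\tau\Delta .
\end{equation}
Moreover, given $S$, one can couple $X_S$ with $Z_S\sim\Pi_S$ so that, on average over $S$,
\begin{equation}\label{eq:w1}
\E\,\#\{i\in S:X_i\ne Z_i\}\le7pn\sqrt{p\tau\Delta/n}.
\end{equation}
Consequently, if each $f_S$ has bounded differences $1/(pn)$, then
\[
\E\,|f_S(X_S)-\Pi_S(f_S)|\le7\sqrt{p\tau\Delta/n}+\frac1{2\sqrt{pn}}.
\]
\end{theorem}

Without subsampling, Marton's inequality~\cite{marton} gives a relative transport cost $\sqrt{\Delta/(2n)}$, which is the Kullback--Leibler form of the threshold in~\cite{em}. Inequality~\eqref{eq:w1} gains a factor of order $\sqrt{p\tau}$.

\section{Applications}\label{sec:app}

We first derive tail bounds from Theorem~\ref{thm:main} (Section~\ref{sec:tails}). We then consider Markov chains (Section~\ref{sec:markov}), a hypercontractive counterexample (Section~\ref{sec:hyper}), and non-Markovian laws (Section~\ref{sec:nonmarkov}).

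\subsection{Norms, matrices and empirical processes}\label{sec:tails}

\begin{corollary}\label{cor:tails}
In the setting of Theorem~\ref{thm:main}, let $T=\tau(1+\kappa)$, $p=1/(640T)$ and $x\ge1$. Each of the following holds with probability at least $1-e^{-x}-P(G_\kappa^c)$.
\begin{enumerate}
\item If $\|f_i\|\le b$, and $\sigma^2$ is the supremum of $\sum_iP_i((\lambda\circ f_i)^2)$ over linear functionals with $\|\lambda\|\le1$, then
\[
\|\Sigma\|\le C\Big(\frac1p\,\E\Big\|\sum_i\delta_if_i(Z_i)\Big\|+\sigma\sqrt{Tx}+bTx\Big).
\]
\item If the $f_i$ are Hermitian $d\times d$ matrices with $\|f_i\|\le b$, and $v=\|\sum_iP_i(f_i^2)\|$, then
\[
\|\Sigma\|\le C\big(\sqrt{Tv(x+\log d)}+bT(x+\log d)\big).
\]
\item If all marginals equal $\pi$, and $\mathcal A$ is a finite class of sets of VC dimension $d\ge1$, then
\[
\max_{A\in\mathcal A}\Big|\frac1n\sum_i\one_A(X_i)-\pi(A)\Big|\le C\sqrt{\frac{T(d+x)}n}.
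\]
\end{enumerate}
\end{corollary}
\begin{proof}
Let $W=\|\sum_i\delta_if_i(Z_i)\|$. Talagrand's inequality~\cite{kr} gives $(\E W^x)^{1/x}\le C(\E W+\sigma\sqrt{px}+bx)$. Apply Theorem~\ref{thm:main} with $\Phi=\|\cdot\|^x$, and then Markov's inequality. By Lemma~\ref{lem:tau}(ii), $\|\E[\xi\Sigma]\|\le2\sigma\sqrt\tau$. This proves the first claim. For the second, use $\sigma^2\le v$ and $\E W\le C(\sqrt{pv\log 2d}+b\log2d)$~\cite{tropp}. For the third, use $\E W\le C\sqrt{dpn}$~\cite{blm}, and note that the claim is trivial when $Tx>n$.
\end{proof}

\subsection{Markov chains}\label{sec:markov}

Let $X$ be a stationary chain with kernel $K$, stationary law $\pi$ and absolute spectral gap $1-\lambda>0$. For centred arrays with $|g|\le1$ and $0\le\theta<(1-\lambda)/5$, Jiang, Sun and Fan~\cite{jsf} prove that
\[
\log\E\, e^{\theta\sum_ig_i(X_i)}\le\Big(e^\theta-1-\theta+\frac{\lambda\theta^2}{1-\lambda-5\theta}\Big)\nu(g^2).
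\]
Taking $\theta=(1-\lambda)/10$ and using Lemma~\ref{lem:tau}(iii) gives $\tau\le40/(1-\lambda)$. If $K(\cdot|x)\le e^\kappa\pi$ for all $x$, then the same holds for all powers of $K$, so $\kappa_\infty\le\kappa$. On a finite state space one can take $\kappa=\log(1/\pi_{\min})$. Hence~\eqref{eq:dom} holds with $p$ of order $(1-\lambda)/(1+\kappa)$.

\subsubsection{Comparison with~\cite{em}}
The Markov chain bounds of~\cite{em} also involve $\log(1/\pi_{\min})$. There it produces a threshold that does not shrink with $n$. In Corollary~\ref{cor:tails} it produces deviations of order $\sqrt{(1+\kappa)/((1-\lambda)n)}$ for averages. On the other hand, \cite{em} covers all functions with bounded differences and has explicit constants. The two approaches can be combined for Markov chain Monte Carlo. If the chain starts from $\mu$, H\"older's inequality on the initial state alone turns a stationary failure probability $e^{-x}$ into $e^{-x/\beta}H_\alpha(\mu\|\pi)^{1/\alpha}$.

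\subsubsection{Comparison with~\cite{glss,nsw}}
For matrix sums along a Markov chain, these works avoid the factor $1+\kappa$, and so are stronger than the second part of Corollary~\ref{cor:tails}. Theorem~\ref{thm:main} applies to every norm. In that generality some dependence on the state space is unavoidable, as we show next.

\subsection{A hypercontractive chain that does not concentrate}\label{sec:hyper}

Hypercontractivity of the kernel is used in~\cite{em} to reduce the state-space term. It cannot remove it.

\begin{proposition}\label{prop:hyper}
For every even $n\ge2$ there is a stationary Markov chain on $\{-1,1\}^d$, with $d=6n^38^n+1$ and uniform stationary law, whose kernel satisfies $\|Kf\|_5\le\|f\|_2$ for all $f$, and for which:
\begin{enumerate}
\item some function of $(X_1,\dots,X_n)$ with bounded differences $1/n$ equals $0$ with probability at least $1/3$, and is at least $1/2$ with probability at least $1/3$;
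\item the law of $(X_1,\dots,X_n)$ is $(L,p)$-dominated only if $p\le3L/n$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:hyper}. Here $n$ is of order $\log\log(1/\pi_{\min})$, so both McDiarmid's inequality and~\eqref{eq:dom} must lose a factor of this order. For McDiarmid's inequality this matches the mixing-time bound of~\cite{paulin}, since the chain mixes in $O(\log d)$ steps.

\subsection{Non-Markovian laws}\label{sec:nonmarkov}

Suppose that each $X_i$ is a finite-valued function of some of a family of independent inputs, and that each input is used at most $k$ times. Shearer's inequality gives $\sum_iD(Q_i\|P_i)\le kD(Q\|P)$; see~\cite{readk}, where scalar tail bounds are deduced. Hence $\tau\le k$. By~\eqref{eq:pmin}, Corollary~\ref{cor:tails} applies with $T\le k(1+\log(1/p_{\min}))$, even if every two of the variables are dependent. The same conclusion holds for any finite-valued law that satisfies this entropy inequality, such as an entropically independent spin system~\cite{ajkpv}.

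\section{Conclusions}\label{sec:concl}

For convex functions of sums, the threshold of~\cite{em} can be replaced by a reduction of the sample size by a factor of order $\tau(1+\kappa_\infty)$, and no smaller order works for all laws. For general functions with bounded differences the threshold can be real, but the expected deviation decreases under subsampling. We have not optimised the constants. The constant $L$ inherits that of the Bednorz--Lata{\l}a theorem, so Theorem~\ref{thm:main} does not recover the sharp constants of the independent case.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $N(g)=\sum_i\delta_ig_i(Z_i)$. Let $U$ be a finite-valued random variable, and let $h(u)$ be an array for each value $u$. Define
\begin{equation}\label{eq:dual}
\Sc(h)=\sup\E\,N(h(U))=\inf_a\Big\{\E\max_u\big[N(h(u))-a(u)\big]+\E\,a(U)\Big\}.
\end{equation}
The supremum is over all couplings of $U$ with $(\delta,Z)$, and the infimum is over real functions $a$. The equality is Kantorovich duality. It holds with any integrable random vector in place of $(N(h(u)))_u$.

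\subsection{Ghost samples}

Inequality~\eqref{eq:decouple} limits what can be predicted from a variable that carries little information. A sparse subsample may carry a great deal, even an infinite amount. We replace it by a variable with the same law, which predicts almost as well and carries little information.

\begin{lemma}\label{lem:ghost}
Let $Y=(Y_s)_{s\in\Ic}$ be a finite family, let $\pi$ be a product law with $\Delta=D(P_Y\|\pi)<\infty$, and let $0<p\le1/2$. There is $p'\in[0,1/2-p]$ with the following property. Assign each site to $S$ with probability $p$, to $R$ with probability $p'$, and otherwise to neither, independently of the other sites and of $Y$. Then
\begin{equation}\label{eq:ghost}
\E\,I(Y_S;Y_R)\le4p\Delta,\qquad \E\sum_{s\notin R\cup S}I(Y_s;Y_S\mid Y_R)\le8p\Delta .
\end{equation}
The informations are computed for fixed $R,S$ and then averaged.
\end{lemma}
\begin{proof}
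The set function $F(A)=D(P_{Y_A}\|\pi_A)$ takes values in $[0,\Delta]$. For disjoint sets,
\begin{equation}\label{eq:F}
F(A\cup B)=F(A)+F(B)+I(Y_A;Y_B).
\end{equation}
Let $m=\lfloor1/(2p)\rfloor\ge1/(4p)$. Independently for each site, assign one of the labels $1,\dots,2m$ with probability $p$ each, and no label otherwise. Let $S_k$ be the set of sites with label $k$, and let $R_k=S_1\cup\dots\cup S_k$, with $R_0=\emptyset$.

The numbers $\E\,I(Y_{S_{k+1}};Y_{R_k})$, $0\le k<2m$, are non-decreasing because the labels are exchangeable. By~\eqref{eq:F} their sum is at most $\Delta$. So those with $k\le m$ are at most $\Delta/m$.

Next let $e_k=\sum_s\E\,I(Y_s;Y_{R_k\setminus\{s\}})$. Adding the sites outside $R_m$ one at a time in~\eqref{eq:F} gives $\sum_{s\notin R_m}I(Y_s;Y_{R_m})\le\Delta$. The event $s\notin R_m$ has probability at least $1/2$ and is independent of $R_m\setminus\{s\}$. Hence $e_m\le2\Delta$, and some $k<m$ has $e_{k+1}-e_k\le2\Delta/m$. Take $R=R_k$ and $S=S_{k+1}$. By the chain rule, the second quantity in~\eqref{eq:ghost} is at most $e_{k+1}-e_k$.
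\end{proof}

For fixed $R,S$, the \emph{ghost sample} $\tilde Y$ is drawn from $P_{Y_S|Y_R}$, conditionally independently of all other variables given $Y_R$. It has the law of $Y_S$. By data processing, for any variable $W$ defined before $\tilde Y$ is drawn, and any $s\notin R\cup S$,
\begin{equation}\label{eq:ghost2}
I(\tilde Y;W)\le I(Y_S;Y_R),\qquad D(P_{Y_S,Y_s}\|P_{\tilde Y,Y_s})\le I(Y_s;Y_S\mid Y_R).
\end{equation}

\subsection{Sums without cancellations}

\begin{proposition}\label{prop:pos}
Assume~\eqref{eq:p}, and let $U$ be finite-valued and jointly distributed with $X$. For all arrays $h(u)$,
\[
p\,\E\Big[\xi\sum_ih_i^+(U,X_i)\Big]\le768\big(\Sc(h)+2p\,\E\,\nu(|h(U)|)\big).
\]
\end{proposition}

\begin{proof}
Let $w_i=\xi h_i^+(U,X_i)$. Fix integers $j_0\le j_1$ with $\sup|h|<2^{1-j_0}$. A \emph{site} is a pair $s=(j,i)$ with $j_0\le j\le j_1$ and $1\le i\le n$. It has level $j(s)=j$ and reference law $\pi_s=P_i$. Define the planted set
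\[
B=\{(j,i):2^{-j}\le w_i<2^{1-j}\}.
\]
It contains at most one site for each $i$, and it is empty unless $X\in G_\kappa$. Let $\zeta_s\sim\pi_s$ be independent of each other and of $(X,U)$. Put $Y_s=X_i$ if $s=(j,i)\in B$, and $Y_s=\zeta_s$ otherwise. Let $\Ic_j$ be the set of sites of level at most $j$, and let $B_j=B\cap\Ic_j$ and $b_j=\E|B_j|$.

\emph{Step 1: the information in $Y$.} We claim that
\begin{equation}\label{eq:plant}
\Delta_j:=D(P_{Y_{\Ic_j}}\|\pi_{\Ic_j})\le(1+\kappa)b_j .
\end{equation}
For a set $A$ of sites with distinct indices $i$, write $X_A$ and $\rho_A$ for the objects attached to those indices. If $B'$ is a possible value of $B_j$, let $\lambda_{B'}$ be the density of $\Prob(B_j=B',X_{B'}\in\cdot)$ with respect to $\pi_{B'}$. For $A\subseteq B'$, let $\lambda_{B',A}$ be its marginal on $A$. Then $\sum_{B'\supseteq A}\lambda_{B',A}\le\rho_A$ almost everywhere. The density of $Y_{\Ic_j}$ is $\lambda(y)=\sum_{B'}\lambda_{B'}(y_{B'})$. Integrating out the noise, we get almost surely
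\[
\E[\lambda(Y_{\Ic_j})\mid X,U]=\sum_{B'}\lambda_{B',B'\cap B_j}(X_{B'\cap B_j})\le\sum_{A\subseteq B_j}\rho_A(X_A)\le(1+e^\kappa)^{|B_j|}.
\]
Jensen's inequality and $\log(1+e^\kappa)\le1+\kappa$ give~\eqref{eq:plant}.

\emph{Step 2: few sites are predictable.} Order the sites so that the level is non-decreasing. Let $S$ contain each site with probability $p$, independently of everything else. Given $S$, let $r_s$ be the conditional density of $Y_s$, with respect to $\pi_s$, given the values of $Y$ at the sites of $S$ that precede $s$. Put $\Gamma_s=\{r_s>32\}$, and call $s$ \emph{bad} if $Y_s\in\Gamma_s$. Let $q_j$ be the expected number of bad sites in $\Ic_j$. By the definition of $\Gamma_s$,
\begin{equation}\label{eq:small}
\sum_{s\in\Ic_j}\E\,\pi_s(\Gamma_s)\le q_j/32 .
\end{equation}

Fix $j$ and apply Lemma~\ref{lem:ghost} to $Y_{\Ic_j}$. In this paragraph all sets of sites are restricted to $\Ic_j$, which does not affect $\Gamma_s$ for $s\in\Ic_j$. Let $\tilde\Gamma_s$ be the set $\Gamma_s$ computed from $\tilde Y$ in place of $Y_S$. The event $s\notin R\cup S$ has probability at least $1/2$ and is independent of the event that $s$ is bad. The variational principle gives $\mu(E)\le D(\mu\|\mu')+2\mu'(E)$ for any event $E$. Together with~\eqref{eq:ghost} and~\eqref{eq:ghost2}, this yields
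\[
q_j\le2\,\E\sum_{s\notin R\cup S}\one\{Y_s\in\Gamma_s\}\le16p\Delta_j+4\,\E\sum_s\one\{Y_s\in\tilde\Gamma_s\}.
\]
Since each $X_i$ is planted at most once,
\[
\sum_s\one\{Y_s\in\tilde\Gamma_s\}\le\sum_s\one\{\zeta_s\in\tilde\Gamma_s\}+\sum_i\one\Big\{X_i\in\bigcup_{j'\le j}\tilde\Gamma_{(j',i)}\Big\}.
\]
For fixed $R,S$, apply~\eqref{eq:decouple} with $V=\tilde Y$, once to the independent family $\zeta$ and once to $X$. Inequality~\eqref{eq:small} also holds for $\tilde\Gamma_s$, because $\tilde Y$ has the law of $Y_S$. So each of the two sums has expectation at most $q_j/16+8\tau p\Delta_j$. Therefore $q_j\le q_j/2+80\tau p\Delta_j$. By~\eqref{eq:plant} and~\eqref{eq:p}, $q_j\le b_j/4$.

Summing over levels gives
\begin{equation}\label{eq:bad}
\E\sum_{s\text{ bad}}2^{-j(s)}\le\sum_j2^{-j}q_j\le\frac14\sum_j2^{-j}b_j\le\frac12\,\E\sum_{s\in B}2^{-j(s)} .
\end{equation}

\emph{Step 3: coupling with independent variables.} Visit the sites of $S$ in order, using fresh randomness at each. Put $Z_s=Y_s$ with probability $\min\{1,1/r_s(Y_s)\}$. Otherwise draw $Z_s$ from the normalised measure $(1-r_s)^+\pi_s$. Given $S$, the earlier values of $Y_S$ and the earlier randomness, $Z_s$ has law $\pi_s$. For $s\notin S$, draw $Z_s\sim\pi_s$ afresh. The $Z_s$ are then independent of each other and of $S$. Define
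\[
\hat N(u)=\sum_{s=(j,i)\in S}2^{-j}\,\one\{h_i(u,Z_s)\ge2^{-j}\}.
\]
Conditionally on being planted and not bad, a site $s=(j,i)$ lies in $S$ and has $Z_s=X_i$ with probability at least $p/32$. It then contributes $2^{-j}$ to $\hat N(U)$. By~\eqref{eq:bad},
\begin{equation}\label{eq:hatN}
\E\,\hat N(U)\ge\frac p{64}\,\E\sum_{s\in B}2^{-j(s)}\ge\frac p{128}\,\E\sum_iw_i\one\{w_i\ge2^{-j_1}\}.
\end{equation}

\emph{Step 4: merging the levels.} The process $\hat N$ uses a separate sample for each level. We show that a single sample does as well. Fix $i$ and a real function $\Psi(u)$. We claim that
\begin{align}
\E\max_u\Big[\Psi(u)+\sum_{j:(j,i)\in S}2^{-j}\one\{h_i(u,Z_{(j,i)})\ge2^{-j}\}\Big]
&\le\E\max_u\big[\Psi(u)+6\delta_ih_i^+(u,Z_i)\big]\label{eq:m1}\\
&\le\E\max_u\big[\Psi(u)+6\delta_ih_i(u,Z_i)+12pP_i(|h_i(u)|)\big].\label{eq:m2}
\end{align}
We may assume that $\max\Psi=\Psi(u_0)=0$. Let $A_j$ be the set of $z$ for which some $u$ has both $h_i(u,z)\ge2^{-j}$ and $\Psi(u)\ge-2^{1-j}$.

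Suppose that the maximum on the left of~\eqref{eq:m1} is positive. Let $j$ be the smallest level that contributes at a maximiser. The sum is then at most $2^{1-j}$. So the maximum is at most $2^{1-j}$, and $Z_{(j,i)}\in A_j$. The left side is thus at most $p\sum_j2^{1-j}P_i(A_j)$. On the other hand, if $j$ is the smallest level with $z\in A_j$, then
\[
\max_u[\Psi(u)+6h_i^+(u,z)]\ge4\cdot2^{-j}\ge\sum_{j'}2^{1-j'}\one_{A_{j'}}(z).
\]
The maximum on the right of~\eqref{eq:m1} is never negative, so~\eqref{eq:m1} follows.

For~\eqref{eq:m2}, note that
\[
\max_u[\Psi(u)+6h_i^+(u,z)]\le\max_u[\Psi(u)+6h_i(u,z)]+6|h_i(u_0,z)|.
\]
On the event $\delta_i=1$, the last term contributes $6pP_i(|h_i(u_0)|)$ in expectation. On the event $\delta_i=0$, which has probability at least $1/2$, the maximum in~\eqref{eq:m2} is at least $12pP_i(|h_i(u_0)|)$, while the preceding maximum is $0$. This proves the claim.

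Apply the claim to $i=1,\dots,n$ in turn, conditioning each time on the variables with other indices. For every function $a$ we obtain
\[
\E[\hat N(U)-a(U)]\le\E\max_u[\hat N(u)-a(u)]\le\E\max_u\big[6N(h(u))+12p\,\nu(|h(u)|)-a(u)\big].
\]
By~\eqref{eq:dual}, $\E\hat N(U)\le6\Sc(h)+12p\,\E\,\nu(|h(U)|)$. Combine this with~\eqref{eq:hatN} and let $j_1\to\infty$.
\end{proof}

\subsection{Separating the cancellations}

For $x\in\mathbb R^n$ and $k\in\mathbb Z$, let $\varphi_k(x)=\sum_i\min\{4^kx_i^2,1\}$. For a finitely supported random vector $\theta$, put
\[
R_k(\theta)=-\E\log\E'e^{-\varphi_k(\theta-\theta')},\qquad b(\theta)=\sup\E\langle\epsilon,\theta\rangle .
\]
Here $\E'$ averages over an independent copy $\theta'$, and the supremum is over couplings of $\theta$ with a uniform $\epsilon\in\{-1,1\}^n$.

\begin{lemma}\label{lem:bl}
$\sum_{k\in\mathbb Z}2^{-k}R_k(\theta)\le Cb(\theta)$.
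\end{lemma}

A bound of this type is proved in~\cite{lz}. Appendix~\ref{app:bl} derives the version above from~\cite{bl}.

Let $\Lambda$ be a random linear functional on arrays, jointly distributed with $U$. Call it \emph{$A$-regular} if
\begin{equation}\label{eq:reg}
\E\,\Lambda(\gamma(V))\le A\big(p\,\E\,\nu(\gamma(V)^2)+I(V;U)\big)
\end{equation}
whenever $V$ is finite-valued and conditionally independent of $\Lambda$ given $U$, and the arrays $\gamma(v)$ are bounded by $1$.

\begin{proposition}\label{prop:dec}
Let $p\le1/2$ and $\eta>0$, and let the arrays $t(u)$ satisfy $P_i(t_i(u))=0$. There are arrays with $t(u)=g(u)+h(u)$ such that
\[
p\,\E\,\nu(|h(U)|)\le C\Sc(t)+\eta,\qquad \E\,\Lambda(g(U))\le A\,(C\Sc(t)+\eta)
\]
for every $A>0$ and every $A$-regular $\Lambda$, under any coupling with $U$.
\end{proposition}

\begin{proof}
Define
\[
\phi_k(u,v)=p\,\nu\big(\min\{4^k(t(u)-t(v))^2,1\}\big),\qquad J_k=-\E\log\E'e^{-\phi_k(U,U')},\qquad J=\sum_k2^{-k}J_k .
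\]

\emph{Step 1: $J\le C\Sc(t)$.} Write $\delta_i=\delta_i'(1+\epsilon_i)/2$, with independent $\delta'_i\sim\text{Bernoulli}(2p)$ and fair signs $\epsilon_i$. Let $\omega=(\delta',Z)$ and $\theta^\omega(u)=(\delta_i't_i(u,Z_i))_i$. For fixed $\omega$ and any function $a$,
\[
\E_\epsilon\max_u[N(t(u))-a(u)]+\E\,a(U)\ge\frac12b(\theta^\omega(U))+\frac12\E_U\sum_i\theta_i^\omega(U).
\]
The last term has mean zero in $\omega$. By~\eqref{eq:dual} and Lemma~\ref{lem:bl}, $\sum_k2^{-k}\E_\omega R_k(\theta^\omega(U))\le C\Sc(t)$. Since $1-e^{-x}\ge x/2$ on $[0,1]$, independence gives
\[
\E_\omega e^{-\varphi_k(\theta^\omega(u)-\theta^\omega(v))}\le e^{-\phi_k(u,v)}.
\]
Jensen's inequality then gives $\E_\omega R_k(\theta^\omega(U))\ge J_k$, as required.

\emph{Step 2: a stopped chain.} Fix $k_0<k_1$ with $2^{-k_0}\ge\sup|t|$. Given $U=u$, draw independent variables $V_k$, for $k_0<k\le k_1$, with
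\[
\Prob(V_k=v\mid U=u)\propto\Prob(U=v)e^{-\phi_k(u,v)}.
\]
Then $J_k=\E\,D(P_{V_k|U}\|P_U)+\E\,\phi_k(U,V_k)$. In particular,
\begin{equation}\label{eq:Jk}
\E\,\phi_k(U,V_k)\le J_k,\qquad I\big((V_l)_{l\le k};U\big)\le\sum_{l\le k}J_l .
\end{equation}

Work at a fixed index $i$ and point $x$. Let $y=t_i(U,x)$, $y_{k_0}=0$, and $y_k=t_i(V_k,x)$ for $k>k_0$. Let $e_k=\min\{4^k(y-y_k)^2,1\}$. Let $\sigma$ be the first $k<k_1$ with $|y_{k+1}-y_k|>2^{1-k}$, or $k_1$ if there is none. Put
\[
g^{(k)}=(y_{k+1}-y_k)\one\{k<\sigma\},\qquad \hat h=y-y_\sigma=y-\sum_{k_0\le k<k_1}g^{(k)} .
\]
The array $g^{(k)}$ is determined by $(V_l)_{l\le k+1}$, and
\begin{equation}\label{eq:gk}
|2^{k-1}g^{(k)}|\le1,\qquad(2^{k-1}g^{(k)})^2\le e_k+e_{k+1}.
\end{equation}
Let $l$ be the first index with $|y-y_l|>2^{-l}$, if there is one. Then $l>k_0$, $e_l=1$ and $\sigma\ge l-1$. Hence $|\hat h|\le2^{1-l}+\sum_{k\ge l-1}2^{1-k}=10\cdot2^{-l}$. If there is no such index, then $\sigma=k_1$ and $|\hat h|\le2^{-k_1}$. In both cases
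\begin{equation}\label{eq:hh}
|\hat h|\le10\sum_k2^{-k}e_k+2^{-k_1}.
\end{equation}

\emph{Step 3: averaging.} Put $h(U)=\E[\hat h\mid U]$ and $g=t-h$. By~\eqref{eq:Jk}, $p\,\E\,\nu(e_k)\le J_k$ for $k>k_0$. Also $2^{-k_0}\E\,\nu(e_{k_0})\to0$ as $k_0\to-\infty$. So~\eqref{eq:hh} gives the first bound once $-k_0$ and $k_1$ are large.

For the second bound, draw the $V_k$ conditionally independently of $\Lambda$ given $U$. By~\eqref{eq:reg}, \eqref{eq:Jk} and~\eqref{eq:gk},
\[
\E\,\Lambda(g(U))=\sum_k\E\,\Lambda(g^{(k)})\le A\sum_k2^{1-k}\Big(p\,\E\,\nu(e_k+e_{k+1})+\sum_{l\le k+1}J_l\Big)\le A(CJ+\eta).\qedhere
\]
\end{proof}

\subsection{Completing the proof}

For a deterministic array $g$, let
\[
M(g)=\xi\sum_i\big(g_i(X_i)-P_i(g_i)\big)-\E\Big[\xi\sum_i\big(g_i(X_i)-P_i(g_i)\big)\Big].
\]
We first check that the truncation by $\xi$ preserves Bernstein's inequality. Let $|g|\le1$, $W=\frac1{2\tau}\sum_i(g_i(X_i)-P_i(g_i))$, $v=\nu(g^2)/(2\tau)$ and $c=\E[\xi W]$. Lemma~\ref{lem:tau}(ii) gives $\E e^W\le e^v$ and $|c|\le\sqrt{2v}$. Since $e^{\xi W}-1-\xi W\le e^W-1-W$, we have $\E e^{\xi W}\le e^v+c$. Hence
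\[
\log\E\, e^{M(g)/(2\tau)}\le v+|c|(1-e^{-v})\le3v .
\]
By the variational principle, $\E\,M(\gamma(V))\le3\,\E\,\nu(\gamma(V)^2)+2\tau I(V;X)$ whenever $|\gamma|\le1$. If $V$ is drawn conditionally independently of $X$ given $U$, then $I(V;X)\le I(V;U)$. So $M$ is $(3/p)$-regular. Likewise, applying~\eqref{eq:decouple} to the independent pairs $(\delta_i,Z_i)$ shows that $p\nu-N$ is $2$-regular under every coupling with $U$.

The function $\Phi$ is a supremum of countably many continuous affine functions. By monotone convergence, we may assume that $\Phi=\max_u[\lambda_u-a(u)]$, with finitely many linear functionals $\lambda_u$. Put $t_i(u)=\lambda_u\circ f_i$. Both sides of the desired inequality are continuous in $t_i(u)\in L^1(P_i)$, so we may assume that these functions are bounded and centred.

Let $U$ maximise $M(t(u))-a(u)$. Take $t=g+h$ from Proposition~\ref{prop:dec}, and put $\Theta=C\Sc(t)+\eta$. Then $p\,\E\,M(g(U))\le3\Theta$. Also
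\[
M(h(U))\le\xi\sum_ih_i^+(U,X_i)+3\nu(|h(U)|).
\]
Since $\nu(t(u))=0$, we have $N(h)=N(t)+(p\nu-N)(g)+p\nu(h)$. Hence $\Sc(h)\le\Sc(t)+3\Theta$. Proposition~\ref{prop:pos} now gives
\[
p\,\E\,M(t(U))\le6\Theta+768\big(\Sc(t)+5\Theta\big).
\]
Letting $\eta\to0$, we get $\E\,M(t(U))\le(L/p)\Sc(t)$ with $L$ universal. Finally,
\[
\E\,\Phi(\xi\Sigma-\E[\xi\Sigma])=\E\big[M(t(U))-a(U)\big]\le\frac Lp\Sc(t)-\E\,a(U)\le\E\max_u\Big[\frac LpN(t(u))-a(u)\Big].
\]
The right side is $\E\,\Phi\big(\frac Lp\sum_i\delta_if_i(Z_i)\big)$. If $\kappa\ge\kappa_\infty$, then $\xi=1$ almost surely and $\E[\xi\Sigma]=0$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:bl}}\label{app:bl}

For finite $T\subset\mathbb R^n$, let $b(T)=\E\max_{t\in T}\langle\epsilon,t\rangle$. The Bednorz--Lata{\l}a theorem~\cite{bl}, combined with the majorising measure theorem~\cite{talagrand}, states the following, with $B=Cb(T)$. There are sets $T_r\subset\mathbb R^n$, with $|T_0|=1$ and $|T_r|\le2^{2^r}$, such that every $t\in T$ can be written as $t=t^1+t^2$ with
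\[
\|t^1\|_1\le B,\qquad\sum_{r\ge0}2^{r/2}d_r(t)\le B,
\]
where $d_r(t)$ is the Euclidean distance from $t^2$ to $T_r$.

\emph{Step 1: if $\theta$ takes values in $T$, then $\sum_k2^{-k}R_k(\theta)\le Cb(T)$.} We may assume that $B>0$, since otherwise $T$ is a single point. Let $r_k(t)$ be the least $r$ with $4^kd_r(t)^2\le2^r$. Let $z_k(t)$ be a point of $T_{r_k(t)}$ nearest to $t^2$. Draw $\theta'$ as a conditionally independent copy of $\theta$ given $z_k(\theta)$. The variational principle and the inequality $\varphi_k(x+y)\le2\varphi_k(x)+2\varphi_k(y)$ give
\[
R_k(\theta)\le I(\theta;\theta')+\E\,\varphi_k(\theta-\theta')\le H(z_k(\theta))+8\,\E\,\varphi_k(\theta^1)+8\,\E\,4^kd_{r_k}(\theta)^2,
\]
where $H$ is Shannon entropy. We multiply by $2^{-k}$ and sum over $k$. The middle term contributes at most $CB$, because $\sum_k2^{-k}\varphi_k(x)\le4\|x\|_1$.

If $2^{-k}>B$, then $r_k=0$ on all of $T$, so the entropy vanishes. These $k$ contribute at most $8\sum_{2^{-k}>B}2^kB^2\le16B$.

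If $2^{-k}\le B$, give each point of $T_r$ the weight $2^{-r-1}2^{-2^r}$. The weights sum to at most $1$, so $H(z_k(\theta))\le2\,\E\,2^{r_k}$. Also $4^kd_{r_k}^2\le2^{r_k}$. It remains to bound $\sum_{2^{-k}\le B}2^{r_k-k}$ for each $t$. The terms with $r_k=0$ sum to at most $2B$. If $r_k=r\ge1$, then $2^{-k}<2^{-(r-1)/2}d_{r-1}$, so the terms with this $r$ sum to at most $4\cdot2^{(r-1)/2}d_{r-1}$. The total is at most $6B$.

\emph{Step 2: a prescribed law.} We tensorise, as in~\cite{liu,vh}. Let $T$ be the support of $\theta$, and fix $\eta>0$. By duality, there is a function $a$ with $\E\,a(\theta)=0$ and $\E\max_{t\in T}[\langle\epsilon,t\rangle-a(t)]\le b(\theta)+\eta$. Let
\[
T^{(m)}=\Big\{(t_1,\dots,t_m)\in T^m:\sum_la(t_l)\le m\eta\Big\}.
\]
Then $b(T^{(m)})\le m(b(\theta)+2\eta)$. Let $\theta^{(m)}$ consist of $m$ independent copies of $\theta$, conditioned to lie in $T^{(m)}$. The conditioning event has probability $c_m\to1$. With $\psi_k(t)=-\log\E\, e^{-\varphi_k(t-\theta)}\in[0,n]$,
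\[
R_k(\theta^{(m)})\ge\E\sum_l\psi_k(\theta_l^{(m)})+\log c_m=m\big(R_k(\theta)-o(1)\big).
\]
Apply Step 1 to $\theta^{(m)}$, divide by $m$, and use Fatou's lemma for the sum over $k$. Then let $\eta\to0$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

(a) Let $g$ be a centred array with $|g|\le1$, and let $b=L^2/p$. Use~\eqref{eq:dom} with $\Phi(x)=e^{x/b}$, and the inequality $e^x\le1+x+x^2$ for $|x|\le1$. This gives
\[
\log\E\, e^{\sum_ig_i(X_i)/b}\le\sum_i\log\E\, e^{\delta_ig_i(Z_i)/L}\le\nu(g^2)/b.
\]
By Lemma~\ref{lem:tau}(iii), $\tau\le4L^2/p$.

(b) Take a uniformly random symmetric $\ell\times\ell$ binary matrix. Let $X$ list each of its rows $k$ times, so that $n=k\ell$. Each independent entry appears in at most $2k$ of the $X_i$. Shearer's inequality gives the entropy bound in the statement, and hence $\tau\le2k$. By~\eqref{eq:pmin}, $\kappa_\infty\le\ell\log2$.

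Let $\mathcal C$ be the support of $X$. Put $f_i(z)=(\one\{z=x_i\}-2^{-\ell})_{x\in\mathcal C}$, and let $\Phi$ be the largest coordinate. The left side of~\eqref{eq:dom} is $n(1-2^{-\ell})\ge n/2$. So domination implies
\begin{equation}\label{eq:agree}
\frac{pn}{2L}\le\E\,W,\qquad W=\max_{x\in\mathcal C}\sum_i\delta_i\one\{Z_i=x_i\}.
\end{equation}
Consider $a$ indices that involve $r$ distinct rows. Their variables $Z_i$ agree with a common symmetric matrix with probability $2^{-\binom r2-(a-r)\ell}$. Since $r\le\min\{a,\ell\}$, this is at most $2^{-a(\min\{a,\ell\}-1)/2}$. Therefore
\[
\Prob(W\ge a)\le\Big(\frac{epn}a\,2^{-(\min\{a,\ell\}-1)/2}\Big)^a .
\]
Let $a_0=\lceil1+2\log_2(24L)\rceil$.

Suppose that $\ell\ge a_0$. Then the last bound is at most $2^{-a}$ for $a\ge\max\{a_0,pn/(4L)\}$. Hence $\E W\le a_0+pn/(4L)+1$, and~\eqref{eq:agree} gives $pk\ell\le4L(a_0+1)$.

Suppose that $\ell<a_0$. Taking for $Q$ the law conditioned on one diagonal entry shows that $\tau\ge k(2-\sqrt2)/\log2\ge k/2$. Part (a) then gives $pk\ell\le8L^2a_0$. \hfill$\square$

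Concatenating independent copies gives examples with the same properties and arbitrarily large $n$.

\section{Proof of Theorem~\ref{thm:sub}}\label{app:sub}

Apply Lemma~\ref{lem:ghost} to $X$ and $\Pi$, and let $\tilde X$ be the ghost sample. Fix $R,S$ and $i\notin R\cup S$. By the triangle inequality and~\eqref{eq:ghost2},
\[
\hel^2(P_{S\cup\{i\}},P_S\otimes P_i)\le2I(X_i;X_S\mid X_R)+2\,\E\,\hel^2(P_{X_i|\tilde X},P_i).
\]
By~\eqref{eq:tau}, the last terms sum over $i$ to at most $2\tau I(\tilde X;X)\le2\tau I(X_S;X_R)$. By~\eqref{eq:ghost}, the expected sum of the left side over $i\notin R\cup S$ is at most $(16+8\tau)p\Delta\le24p\tau\Delta$. The event $i\notin R\cup S$ has probability at least $1/2$ and is independent of $S\setminus\{i\}$. This proves~\eqref{eq:sub}.

Couple $X_S$ with $Z_S$ one index at a time, as in Step 3 of Proposition~\ref{prop:pos}. Given $S$, the probability of a mismatch at $i\in S$ is $\mathrm{TV}(P_{S'\cup\{i\}},P_{S'}\otimes P_i)$, where $S'=\{j\in S:j<i\}$. By data processing, this is at most $\hel(P_{S\cup\{i\}},P_{S\setminus\{i\}}\otimes P_i)$. The event $i\in S$ has probability $p$ and is independent of $S\setminus\{i\}$. By~\eqref{eq:sub} and the Cauchy--Schwarz inequality, the expected number of mismatches is at most $p\sqrt{48np\tau\Delta}$. This gives~\eqref{eq:w1}.

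The last claim follows from~\eqref{eq:w1} and the Efron--Stein bound $\mathrm{Var}_{\Pi_S}(f_S)\le|S|/(4p^2n^2)$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:hyper}}\label{app:hyper}

Index the coordinates by $\mathbb Z_d$. As $d$ is odd, the maps $j\mapsto2j$ and $j\mapsto2j+1$ are permutations. Let $X_1$ be uniform, and put
\[
X_{s+1}(j)=\eta_{s,j}\,X_s(2j+b_s),
\]
where the $b_s$ are fair bits, the $\eta_{s,j}$ are signs with mean $1/2$, and all are independent. The kernel is the average of two operators. Each is a permutation of coordinates composed with the noise operator of correlation $1/2$. The Bonami--Beckner inequality~\cite{blm} therefore gives $\|Kf\|_5\le\|f\|_2$.

For a path $x$, times $s<t$, $r=t-s$ and $0\le v<2^r$, define
\[
c_{s,t,v}(x)=\frac1d\sum_jx_t(j)\,x_s(2^rj+v).
\]
Condition on the bits, and let $w=\sum_{l<r}2^lb_{s+l}$. Then $X_t(j)$ is $X_s(2^rj+w)$ times a sign of mean $2^{-r}$, and these signs are independent of each other and of $X_s$. So $c_{s,t,v}(X)$ has mean $2^{-r}\ge2\cdot2^{-n}$ if $v=w$, and mean $0$ otherwise. Its summands are uncorrelated: for $v\ne w$ they involve distinct pairs of coordinates of $X_s$, because $d$ is odd and $d>2^n$. Its variance is thus at most $1/d$. There are at most $n^22^n$ of these statistics. By Chebyshev's inequality, with probability at least $1-1/(6n)$ each differs from its mean by less than $2^{-n}$.

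For $e\in\{0,1\}$, let $E_e$ be the set of paths with the following two properties. For all $s<t$, exactly one $v$ has $c_{s,t,v}>2^{-n}$. When $s\le n/2<t$, the binary digit of this $v$ with weight $2^{n/2-s}$ equals $e$. By the previous paragraph, given the bits, $X\in E_{b_{n/2}}$ with probability at least $1-1/(6n)$. So both sets have probability at least $1/3$.

A path in $E_0$ and a path in $E_1$ cannot agree both at some $s\le n/2$ and at some $t>n/2$. They therefore differ at no fewer than $n/2$ times. The normalised Hamming distance to $E_0$ proves the first claim.

For the second claim, put $f_i(z)=(\one\{z=x_i\}-2^{-d})_{x\in E_0\cup E_1}$, and let $\Phi$ be the largest coordinate. The left side of~\eqref{eq:dom} is at least $n/2$. Under $\Pi$, each statistic has mean $0$ and variance $1/d$. So with probability at least $1-1/(6n)$, none exceeds $2^{-n}$, and then $Z$ agrees with each path in $E_0\cup E_1$ at no more than one time. The right side of~\eqref{eq:dom} is thus at most $(L/p)(1+1/6)$, which forces $p\le3L/n$. \hfill$\square$

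\end{document}
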